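\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Uh}{\widehat{\mathcal{U}}}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}

\begin{document}

\title{Worst-Case Optimality of Tube Verification for\\Learned Multi-Agent Safety Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learned predictive safety filter takes one nominal trajectory from an untrusted policy and verifies a tube around it. Richer certificates, such as scenario trees or neural barrier functions, might be expected to guarantee more. This paper shows that, for the systems described next, no efficiently checkable certificate has a better worst-case guarantee unless $\NP=\coNP$. We consider fleets of dynamically decoupled copies of any continuous nonlinear plant, with compact input and disturbance sets, a fixed horizon, and joint nonconvex constraints on the output trajectories. A single-agent game defines a threshold $\rho^*$. Every policy that is robustly safe with a margin above $\rho^*$ yields a tube certificate from one rollout, played against a particular disturbance policy. For margins below $\rho^*$, no sound polynomial-time verifier has this guarantee, whatever certificate it receives, unless $\NP=\coNP$. With only query access to the constraints, exponentially many queries are needed unconditionally. We then treat the infinite horizon for fleets of speed-limited, fully actuated robots that can strictly compensate gravity under torque uncertainty. Their maximal robust invariant set equals the reach-avoid set of the rest states up to closure, and a horizon logarithmic in the accuracy suffices. Unless $\NP=\coNP$, efficient certification with arbitrarily small margins is possible exactly when an explicit support-function inequality holds, and one braking trajectory is then enough.
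\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{afety} filters allow an unverified controller to operate a physical system by overriding it before recovery becomes impossible \cite{wabersich}. The least restrictive filter admits every state of the maximal robust invariant set (RIS). Hamilton--Jacobi reachability computes this set at a cost exponential in the state dimension \cite{mitchell}. Reinforcement learning scales further, but what it returns cannot be trusted without a check.

Li, Hu, Zhao and Liu \cite{li} combine learning with such a check. They replace the maximal RIS by the reach-avoid set of a terminal region, roll out a learned policy to obtain one nominal trajectory, and verify a tube around that trajectory with a convex program. The filter is safe however poor the network is. On a pendulum, its safe set is also close to the maximal RIS.

Whether this architecture gives up more than it must was left open. An optimal robust policy may respond to different disturbances with entirely different maneuvers, whereas a tube commits to one. The network could instead supply a tree of trajectories, a barrier function, or its own weights together with a proof. Does some other polynomial-time check guarantee a larger safe set? And does the terminal region exclude states that are in fact safe?

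\textbf{Contribution}: We determine the best worst-case guarantee of any efficient verifier in two settings, and show that a tube around one trajectory attains it.

The first setting is a fleet of $N$ dynamically decoupled copies of a continuous nonlinear plant over a fixed horizon. The agents are coupled by nonconvex constraints on their output trajectories. We define a number $\rho^*$ by a single-agent game and prove that it is a sharp threshold. Above it, every policy that is robustly safe with the given margin is certified from one rollout (Theorem~\ref{thm:upper}). Below it, no sound polynomial-time verifier certifies all instances with that margin unless $\NP=\coNP$ (Theorem~\ref{thm:lower}). The rollout is played against a disturbance policy that depends on neither the learned policy nor the constraints. Section~\ref{sec:example} shows that the disturbance-free rollout of \cite{li} can fail where this one succeeds.

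The second setting is the infinite horizon for speed-limited, fully actuated robots that can strictly compensate gravity under torque uncertainty. The decomposition of \cite{li}, with the rest states as target, is then exact up to closure, with a sharp horizon bound (Theorem~\ref{thm:decomp}). Assuming $\NP\ne\coNP$, we characterize the uncertainty models for which fleets can be certified efficiently with arbitrarily small clearance and speed margins. One braking trajectory suffices for all of these models (Theorem~\ref{thm:robots}).

Optimality always refers to the worst case over constraints and fleet sizes. On a particular instance, or for convex constraints, another certificate may do better.

\textbf{Notation}: The infinity-norm is written $\|\cdot\|$, its unit ball is $\B$, and $\mathrm{dist}$ is the associated distance. The Euclidean norm is $\|\cdot\|_2$. The support function of a set $\mathcal{C}$ is $h_{\mathcal{C}}(p)=\max_{z\in\mathcal{C}}p^{\top}z$. We write $[N]=\{1,\dots,N\}$. Superscripts index agents, and $\bx=(x^1,\dots,x^N)$. A box may leave some coordinates unrestricted.

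\section{Related Work}

Four lines of work bear on our results: tube certificates, learned filters, complexity lower bounds, and the viability of mechanical systems.

\textbf{Tube Certificates}: Mayne et al. tighten constraints by a robust tracking error \cite{mayne}. Leeman et al. optimize nonlinear trajectories and tubes jointly through system level synthesis \cite{leeman}, and Fang et al. solve large problems of this kind on GPUs \cite{fang}. Majumdar et al. precompute libraries of funnels \cite{majumdar}, and Chen et al. obtain tracking errors from a game \cite{chen}. Fainekos et al. relate the robustness value of a trajectory to the radius of a safe tube around it \cite{fainekos}. Our soundness arguments use these ideas. Our question is how tubes compare with all other efficient certificates.

\textbf{Learned Safety Filters}: Hsu et al. \cite{hsu} and Li et al. \cite{li} verify reachable tubes around rollouts of adversarially trained policies. Nguyen et al. roll out against a learned adversary that searches for failures \cite{nguyen}. Our disturbance policy has a different purpose, which is to make the rollout trackable. Yun et al. learn backup policies and report about $98\%$ coverage of the maximal invariant set in one example \cite{yun}.

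\textbf{Complexity Lower Bounds}: Many robust analysis problems are NP-hard \cite{blondel}. To our knowledge, earlier results do not identify the smallest margin at which a given nonlinear plant can be certified efficiently. Raghavendra turns gap instances of one semidefinite relaxation into matching hardness results under the unique games conjecture \cite{raghavendra}. We follow that pattern with a different reduction, which rests on a theorem of Guruswami and Lee \cite{guruswami}.

\textbf{Viability of Mechanical Systems}: Hollerbach describes how torques change under time scaling \cite{hollerbach}. La Rocca et al. use constant time scaling to show that viability kernels of manipulators are star-shaped in the velocity, and assume that every viable state can reach an equilibrium \cite{larocca}. Theorem~\ref{thm:decomp} proves a robust continuous-time version of that assumption, up to closure. We also use Pontryagin's reduced input set \cite{pontryagin}, the aiming argument of Blackwell \cite{blackwell} and of Krasovskii and Subbotin \cite{krasovskii}, and sliding-mode rejection of matched disturbances, as in Rubagotti et al. \cite{rubagotti}.

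\section{Background}

\subsection{Finite-Horizon Games}

Consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=F(x_k,u_k,d_k),\quad u_k\in\U,\quad d_k\in\D,
\end{equation}
where $F$ is continuous and $\U,\D$ are nonempty and compact. This includes the model $f(x,u)+g(x,u)d$ of \cite{li}. A policy chooses $u_k$ from the history. A disturbance policy chooses $d_k$ from the history and $u_k$.

For a continuous payoff $J$, backward induction shows that
\[
\min_{u_0}\max_{d_0}\cdots\min_{u_{T-1}}\max_{d_{T-1}}J
\]
is attained, and is continuous in $x_0$ and in any parameters of $J$. Some policy keeps $J$ at or below this value against every disturbance sequence. Some disturbance policy keeps $J$ at or above it against every input sequence. The corresponding facts hold with $\min$ and $\max$ exchanged.

\subsection{Rainbow Colorings}

A hypergraph on $[N]$ is a family $\mathcal{E}$ of subsets of $[N]$, called edges. A coloring $a:[N]\to[\kappa]$ is \emph{rainbow} if every edge contains all $\kappa$ colors.

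\begin{lemma}[Guruswami and Lee \cite{guruswami}; see also \cite{austrin}]\label{lem:rainbow}
For every fixed $\kappa\geq2$, there is a polynomial-time map from Boolean formulas to hypergraphs with edges of size $2\kappa$ that has the following properties.
\begin{enumerate}
\item If the formula is satisfiable, the hypergraph has a rainbow $\kappa$-coloring.
\item If the formula is unsatisfiable, every $\kappa$-coloring has a monochromatic edge.
\end{enumerate}
\end{lemma}

\section{Problem Formulation and Algorithm Design}

\subsection{Problem Formulation and Motivation}

Fix the plant (\ref{eq:plant}), a horizon $T$, a compact rational box $\mathcal{S}$ of initial states, and continuous output maps $\psi_k$. The output trajectory of an agent is $y=(\psi_0(x_0),\dots,\psi_T(x_T))$. A \emph{fleet} consists of $N$ copies of the plant, each with its own input and disturbance. Its policy may be centralized.

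A \emph{specification} is a function $\varphi(\by)$ computed by a circuit of $\min$ and $\max$ gates. Its leaves are rational affine functions $\ell^{\top}\by-\ell_0$ with $\|\ell\|_1\leq1$, so $\varphi$ is $1$-Lipschitz. Its size is $|\varphi|$, and a trajectory is safe if $\varphi(\by)\leq0$. Examples include obstacle avoidance, separation between agents, and the finite-horizon reach-avoid value of \cite{li} with normalized constraint rows.

Let $V^{\pi}(\bx,\varphi)$ be the worst-case value of $\varphi$ under a fleet policy $\pi$ from the initial state $\bx$, and let $V=\min_\pi V^\pi$. Robust safety is achievable exactly when $V\leq0$.

Conservativeness can be measured by extra clearance, by weaker actuators, or by stronger disturbances. To cover all three, we fix a \emph{test model}: the same dynamics with nonempty compact sets $\Uh,\Dh$ in place of $\U,\D$. Its values are $\widehat V^\pi$ and $\widehat V$. The test model may equal the true one.

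\begin{definition}[verifier]
A verifier receives a rational $\bx\in\mathcal{S}^N$, a specification $\varphi$, and an arbitrary certificate of polynomial length. It accepts or rejects in polynomial time.
\begin{enumerate}
\item It is \emph{sound} if acceptance implies $V(\bx,\varphi)\leq0$.
\item It is \emph{$\rho$-complete} if $\widehat V(\bx,\varphi)\leq-\rho$ implies that some certificate is accepted.
\end{enumerate}
\end{definition}

The certificate stands for whatever learning produces. Soundness says that poor learning cannot cause a false guarantee. Completeness says what perfect learning would achieve. We seek the infimum of the margins $\rho$ at which both are possible.

\subsection{Algorithm Design}

The answer is given by two nested single-agent games.

\begin{definition}[tracking radius and tube margin]
\hfill
\begin{enumerate}
\item The tracking radius of a reference $z$ from $x_0=x$ is
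\[
r(x,z)=\min_{u_0\in\U}\max_{d_0\in\D}\cdots\min_{u_{T-1}\in\U}\max_{d_{T-1}\in\D}\|y-z\|.
\]
\item The tube margin is $\rho^*=\max_{x\in\mathcal{S}}R(x)$, where
\begin{equation}\label{eq:margin}
R(x)=\max_{u_0\in\Uh}\min_{d_0\in\Dh}\cdots\max_{u_{T-1}\in\Uh}\min_{d_{T-1}\in\Dh}r(x,y).
\end{equation}
\end{enumerate}
In both games, $y$ is the output trajectory of the play.
\end{definition}

The functions $r$ and $R$ are continuous, and $r$ is $1$-Lipschitz in $z$. In (\ref{eq:margin}) the usual roles are reversed. The controller tries to produce a trajectory that the true plant cannot track, and the disturbance tries to keep it trackable. Let $\mu$ be an optimal disturbance policy for this game. Algorithm~\ref{alg} uses $\mu$ to generate the center of the tube.

\begin{algorithm}[ht]
\caption{Tube verification from one rollout}\label{alg}
\KwIn{state $\bx$, specification $\varphi$, untrusted policy $\pi$ for the test fleet.}
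Simulate the test fleet under $\pi$, with each agent disturbed by its own copy of $\mu$. Record the outputs $\by$.

Compute $V_{\rm tube}=\varphi(\by)+\max_i r(x^i,y^i)$.

Accept if $V_{\rm tube}\leq0$, and store the policies that track $y^1,\dots,y^N$ as the fallback.
\end{algorithm}

\section{Optimality of Tube Verification}

\subsection{The Guarantee of One Rollout}

\begin{theorem}[one rollout suffices]\label{thm:upper}
For every fleet size, initial state $\bx\in\mathcal{S}^N$, specification $\varphi$ and test policy $\pi$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:sandwich}
V(\bx,\varphi)\leq V_{\rm tube}\leq\widehat V^{\pi}(\bx,\varphi)+\rho^*.
\end{equation}
For every $\rho>\rho^*$, there is a sound and $\rho$-complete verifier whose certificate is one tube per agent. It uses $O(N+|\varphi|)$ arithmetic operations, with constants that depend on the single-agent data, $T$ and $\rho$.
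\end{theorem}

\begin{proof}
Given references $z^1,\dots,z^N$, let each agent use its optimal tracking policy. Since $\varphi$ is $1$-Lipschitz,
\begin{equation}\label{eq:sound}
V(\bx,\varphi)\leq\varphi(\mathbf{z})+\max_i r(x^i,z^i).
\end{equation}
This gives the first inequality in (\ref{eq:sandwich}). The rollout is a play of $\pi$ in the test model, so $\varphi(\by)\leq\widehat V^\pi(\bx,\varphi)$. The policy $\mu$ guarantees $r(x^i,y^i)\leq\rho^*$ against every input sequence of agent $i$, including the one that the centralized policy produces. This gives the second inequality.

To obtain a verifier, fix a rational $b\in(\rho^*,\rho)$ and let $\eta=\frac12\min\{\rho-b,\,b-\rho^*\}$. The set
\[
\Gamma=\{(x,y):x\in\mathcal{S},\ r(x,y)\leq\rho^*\}
\]
is compact. For each $(x,y)\in\Gamma$, choose a rational $z$ with $\|y-z\|<\eta$. Then $r(x,z)<b$, so $r(\cdot,z)<b$ on some open rational box $\mathcal{O}\ni x$. Finitely many of the sets $\mathcal{O}\times\{y':\|y'-z\|<\eta\}$ cover $\Gamma$. Store the corresponding pairs $(\mathcal{O},z)$ in a library, which is independent of $N$ and $\varphi$.

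A certificate names one entry $(\mathcal{O}^i,z^i)$ for each agent. The verifier accepts if $x^i\in\mathcal{O}^i$ for all $i$ and $\varphi(\mathbf{z})\leq-b$. It is sound by (\ref{eq:sound}). If $\widehat V^\pi\leq-\rho$, choose entries that cover the points $(x^i,y^i)$ of the rollout. Then $\varphi(\mathbf{z})\leq-\rho+\eta\leq-b$, so the certificate is accepted.
\end{proof}

The library can be large, since it encodes the solution of a single-agent game. Its size does not grow with the fleet.

\subsection{A Matching Lower Bound}

Below $\rho^*$, each test agent can guarantee to stay close to one of finitely many trajectories, although it cannot choose which. In the true model, the disturbance can exclude any one of these trajectories. We show that this is enough to encode a hard problem in a large fleet.

\begin{theorem}[no verifier does better]\label{thm:lower}
Let $0\leq\rho<\rho^*$.
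\begin{enumerate}
\item If a sound and $\rho$-complete verifier exists, then $\NP=\coNP$. This holds even if all agents start at the same state and $\{\varphi\leq0\}$ is an explicit union of boxes.
\item There is $\vartheta>1$ with the following property. Any sound and $\rho$-complete procedure that accesses $\varphi$ only by evaluating it at rational points needs at least $\vartheta^N$ evaluations on some instance with $N$ agents, whatever its running time and certificate length.
\end{enumerate}
\end{theorem}

\begin{proof}
By continuity there are a rational $x\in\mathcal{S}$ and a rational $b$ with $\rho<b<R(x)$. Let $\eta=\frac12\min\{b-\rho,\,R(x)-b\}$, and let $\pi^\circ$ be an optimal policy of the maximizer in (\ref{eq:margin}). Every output $y$ of $\pi^\circ$ in the test model satisfies $r(x,y)\geq R(x)$.

These outputs form a bounded set. Choose rational points $z_1,\dots,z_\kappa$, with $\kappa\geq2$ and repetitions allowed, such that every output is within $\eta$ of some $z_j$ and every $z_j$ is within $\eta$ of some output. Then $r(x,z_j)\geq R(x)-\eta\geq b+\eta$. We obtain two properties.
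\begin{itemize}
\item[(P1)] In the test model, $\pi^\circ$ guarantees $\min_j\|y-z_j\|\leq\eta$.
\item[(P2)] In the true model, for each $j$ there is a disturbance policy $\mu_j$ that forces $\|y-z_j\|\geq b+\eta$ against every input sequence.
\end{itemize}
The data $x,b,\kappa,z_j$ are constants. All agents start at $x$.

\emph{Part 1.} Given a hypergraph $\mathcal{E}$ on $[N]$ from Lemma~\ref{lem:rainbow}, define
\begin{equation}\label{eq:hard}
\varphi(\by)=\min_{I\in\mathcal{E}}\ \min_{j\in[\kappa]}\ \max_{i\in I}\|y^i-z_j\|-b.
\end{equation}
This specification has polynomial size. It requires all agents of some edge to stay near a common $z_j$.

Suppose that every $\kappa$-coloring has a monochromatic edge, and let all test agents use $\pi^\circ$. For any disturbances, color agent $i$ by an index $j$ with $\|y^i-z_j\|\leq\eta$, which exists by (P1). A monochromatic edge gives $\varphi(\by)\leq\eta-b\leq-\rho$. Hence $\widehat V\leq-\rho$.

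Suppose instead that $a$ is a rainbow coloring, and disturb each true agent $i$ by $\mu_{a(i)}$. For every pair $(I,j)$, some $i\in I$ has $a(i)=j$. By (P2), $\varphi(\by)\geq\eta$ under every centralized policy. Hence $V>0$.

A sound and $\rho$-complete verifier therefore accepts some certificate exactly when the original formula is unsatisfiable. This puts unsatisfiability in $\NP$, so $\NP=\coNP$.

\emph{Part 2.} Let $\varphi(\by)=\max_i\min_j\|y^i-z_j\|-b$. By (P1), $\widehat V\leq-\rho$, so some run accepts. Let $\by_1,\dots,\by_L$ be its queries, adding a dummy query if there are none. Define
\[
\varphi'(\by)=\min_{l\in[L]}\bigl\{\varphi(\by_l)+\|\by-\by_l\|\bigr\}.
\]
This is a specification that agrees with $\varphi$ at every query. The same run thus accepts $\varphi'$.

Let $z_{j(l,i)}$ be a point nearest to $y_l^i$ among $z_1,\dots,z_\kappa$. For fixed $l$, a uniformly random coloring $a$ satisfies $a(i)\neq j(l,i)$ for all $i$ with probability $(1-1/\kappa)^N$. Set $\vartheta=\kappa/(\kappa-1)$ and suppose that $L<\vartheta^N$. By the union bound there is a coloring $a$ such that each $l$ has an index $i$ with $a(i)=j(l,i)$. Under the disturbance policies $\mu_{a(i)}$, this index gives
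\begin{align*}
\varphi(\by_l)+\|\by-\by_l\|
&\geq\|y_l^i-z_{a(i)}\|-b+\|y^i-y_l^i\|\\
&\geq\|y^i-z_{a(i)}\|-b\geq\eta.
\end{align*}
Thus $V(\bx,\varphi')>0$, which contradicts soundness.
\end{proof}

In the safe instances of Part 1, the successful test policy is always the same decentralized policy $\pi^\circ$. Better learning therefore cannot remove the obstruction. The reduction also applies to bounded-error randomized verifiers, and to polynomial-size circuits prepared offline before $\varphi$ is known. In those cases it gives $\coNP\subseteq\NP/\mathrm{poly}$, which collapses the polynomial hierarchy \cite{yap}.

The specification (\ref{eq:hard}) involves whole output trajectories. It is an ordinary target set if $\psi_k=0$ for $k<T$, or if the state stores its past outputs in a delay line. For a general plant whose constraints act separately at each time, Theorem~\ref{thm:upper} still applies, but we do not claim that $\rho^*$ is the threshold. Section~\ref{sec:robots} treats such constraints for robots.

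\subsection{Unbounded Horizons}

Under additional regularity, the horizon can be part of the input.

\begin{proposition}\label{prop:horizon}
Let $F$ be bounded and Lipschitz, and let all $\psi_k$ equal one Lipschitz map $\psi$. Let the true plant be $x_{k+1}=F(x_k,u_k,d_k)+w_k$ with $\|w_k\|\leq\varepsilon$. Fix a test model of the same form, independent of $\varepsilon$, and let $\rho_\infty(\varepsilon)$ be the supremum of $\rho^*$ over all horizons. For all but countably many $\varepsilon\geq0$, the following holds with $T$ given in unary.
\begin{enumerate}
\item If $\rho>\rho_\infty(\varepsilon)$, there is a sound and $\rho$-complete tube verifier that uses $O(NT+|\varphi|)$ operations.
\item If $0\leq\rho<\rho_\infty(\varepsilon)$, there is no sound and $\rho$-complete verifier unless $\NP=\coNP$.
\end{enumerate}
\end{proposition}

\begin{proof}
The second claim is Theorem~\ref{thm:lower} at a suitable fixed horizon. For the first, note that $\rho_\infty$ is nondecreasing, so it is right-continuous outside a countable set. At a point of right-continuity, choose $\varepsilon'>\varepsilon$ and rationals $b,b'$ with $\rho_\infty(\varepsilon')<b<b'<\rho$.

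All states lie in a fixed bounded box. For a small constant $\eta$, let $Q$ round this box to a finite rational grid with error at most $\eta$. Let $\U'\subseteq\U$ be a finite $\eta$-net, and let $\tilde\psi$ be a rational $\eta$-approximation of $\psi$ on the grid. Define a finite game in which the input $u\in\U'$ at the grid point $\xi$ may lead to any point $Q(F(x,u,d)+w)$ with $Q(x)=\xi$, $d\in\D$ and $\|w\|\leq\varepsilon$.

The certificate is a rational reference $\mathbf{z}$. Accept if $\varphi(\mathbf{z})\leq-b'$ and, for every $i$, the controller of the finite game can keep $\|\tilde\psi(\xi_k)-z_k^i\|\leq b$ for all $k$ from $\xi_0=Q(x^i)$. Backward induction decides this in $O(T)$ operations per agent. Rounded true states form a play of the finite game, so acceptance gives $r(x^i,z^i)\leq b+O(\eta)\leq b'$. Soundness follows from (\ref{eq:sound}).

For completeness, take the rollout of Theorem~\ref{thm:upper} at noise level $\varepsilon'$ and round it to accuracy $\eta$. Then $\varphi(\mathbf{z})\leq-b'$, and each $z^i$ has a tracking policy at level $\varepsilon'$ with error at most $\rho_\infty(\varepsilon')+\eta$. Feed this policy the states $x^i,\xi_1,\xi_2,\dots$ and round its inputs to $\U'$. Every move of the finite game is a legal move for the unrounded input at noise level $\varepsilon+O(\eta)\leq\varepsilon'$. The error in the finite game is thus at most $\rho_\infty(\varepsilon')+O(\eta)\leq b$.
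\end{proof}

\section{Certifying the Maximal Robust Invariant Set}\label{sec:robots}

We now consider mechanical systems in continuous time over an infinite horizon. A \emph{strategy} is a nonanticipative map from measurable disturbance signals to measurable input signals \cite{elliott}. It may use the current disturbance. Every causal feedback law induces a strategy, so the maximal RIS defined below contains the safe set of every such law.

\subsection{Exactness of the Decomposition}

Consider
\begin{equation}\label{eq:mech}
\dot q=P(q,d)v,\qquad\dot v=C(q,v,d)+A(q,u,d).
\end{equation}
The functions are continuous and locally Lipschitz in $(q,v)$, uniformly in $(u,d)$. We assume that $C(q,sv,d)=s^2C(q,v,d)$ for $s\geq0$, that $A$ is affine in $u$, that $\U$ is compact and convex, and that $\D$ is compact. This allows uncertain inertia, actuator gains and kinematics.

For a set $\mathcal{C}$ of states, let $s\odot\mathcal{C}=\{(q,sv):(q,v)\in\mathcal{C}\}$. The constraint set $\X$ is closed and satisfies $s\odot\X\subseteq\X$ for $s\in[0,1]$. Configuration obstacles are arbitrary.

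Let $\K_\sigma$ be the set of states that some strategy keeps in $\X$ during $[0,\sigma]$. The maximal RIS is $\K=\K_\infty$. The reach-avoid set $\mathcal{A}_T$ consists of the states that some strategy keeps in $\X$ during $[0,T]$ and brings to $v(T)=0$.

\begin{theorem}[decomposition with a sharp horizon]\label{thm:decomp}
Suppose that, for some $\tau>0$ and all $(q,v)\in\X$ and $d\in\D$, the equation $A(q,u,d)=-v/\tau$ has a solution $u\in\U$. Then, for every $T>0$,
\begin{equation}\label{eq:tanh}
\tanh(T/\tau)\odot\K_{\tau\ln\cosh(T/\tau)}\subseteq\mathcal{A}_T\subseteq\K.
\end{equation}
In particular, $\K$ and $\bigcup_T\mathcal{A}_T$ have the same closure. There is a system for which the first inclusion is an equality for every $T$.
\end{theorem}

\begin{proof}
Let $u_{\rm b}(q,v,d)$ be the solution of least Euclidean norm in $\U$. It is Borel measurable, because the solution sets are compact and convex and have a closed graph. The input $u_{\rm b}(q,0,d)$ holds the system at rest, so $\mathcal{A}_T\subseteq\K$.

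Define
\[
s(t)=\tanh\frac{T-t}{\tau},\qquad\theta(t)=\int_0^ts(t')\,dt'.
\]
Then $\dot s=-(1-s^2)/\tau$, $s(T)=0$, and $\sigma:=\theta(T)=\tau\ln\cosh(T/\tau)$. The map $\theta$ is a diffeomorphism from $[0,T)$ to $[0,\sigma)$.

Take a state of $\K_\sigma$ and a strategy that keeps it safe. Given a disturbance $d$, run this strategy on a virtual system with disturbance $\tilde d(\theta(t))=d(t)$. Call the result $(\tilde q,\tilde v,\tilde u)$. With virtual quantities evaluated at $\theta(t)$, set
\begin{equation}\label{eq:slow}
q=\tilde q,\quad v=s\tilde v,\quad u=s^2\tilde u+(1-s^2)u_{\rm b}(\tilde q,\tilde v,d).
\end{equation}
The input lies in $\U$ by convexity and depends nonanticipatively on $d$. We have $\dot q=P(q,d)v$ and
\begin{align*}
\dot v&=s^2C(q,\tilde v,d)+s^2A(q,\tilde u,d)-(1-s^2)\tilde v/\tau\\
&=C(q,v,d)+A(q,u,d).
\end{align*}
Thus (\ref{eq:slow}) solves (\ref{eq:mech}). It stays in $\X$, starts with its velocity scaled by $\tanh(T/\tau)$, and ends at rest. This proves (\ref{eq:tanh}). The statement on closures follows from $\K\subseteq\K_\sigma$ by letting $T\to\infty$.

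For sharpness, take $q\in\mathbb{R}^2$ and $\ddot q=u_1q+u_2q^{\perp}$ with $|u_1|+|u_2|\leq1$, where $q^\perp$ is $q$ rotated by a right angle. Let
\[
\X=\{\|q\|_2=1,\ q^{\top}v=0,\ \|v\|_2\leq1\}.
\]
The hypothesis holds with $\tau=1$, and $\K_\sigma=\X$ for all $\sigma$. Staying on the circle at speed $\nu$ requires $u_1=-\nu^2$, so $|\dot\nu|\leq1-\nu^2$. Stopping within time $T$ therefore requires $\nu(0)\leq\tanh T$.
\end{proof}

A relative speed loss of $\delta$ needs a horizon of at most $\frac\tau2\ln\frac2\delta$, whatever the dimension and the obstacles. Some braking assumption is necessary. For example, $\ddot q=-q+u$ with $\|u\|_2\leq\frac12$ has safe orbits in the planar annulus $1\leq\|q\|_2\leq2$, but no equilibrium there.

\subsection{An Exact Criterion for Efficient Certification}

Consider a fleet of $N$ robots, each of the form
\begin{equation}\label{eq:robot}
M(q)\ddot q+c(q,\dot q)+g(q)=\omega(u,d):=u+G(u)d,
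\end{equation}
where $q\in\mathbb{R}^n$, $c$ is a quadratic form in $\dot q$, and $G$ is affine. The sets $\U,\D,\Uh,\Dh$ are compact and convex, and $0\in\D$. The net torques available under every disturbance are
\[
\U_0=\bigcap_{d\in\D}\omega(\U,d),\qquad\Uh_0=\bigcap_{d\in\Dh}\omega(\Uh,d).
\]
We write $f(q,v,\omega)=M(q)^{-1}(\omega-c(q,v)-g(q))$.

\begin{assumption}\label{as:robot}
The functions $M$, $M^{-1}$, $g$ and the coefficients of $c$ are bounded and Lipschitz, and can be evaluated to any fixed accuracy in polynomial time. There is $r_0>0$ with $g(q)+r_0\B\subseteq\U_0\cap\Uh_0$ for all $q$.
\end{assumption}

A specification now acts on the current configuration of the fleet. Let $\K(\varphi)$ be the maximal RIS of the true fleet under the constraints $\varphi(\mathbf{q})\leq0$ and $\|\mathbf{v}\|\leq1$. Define $\widehat\K(\varphi)$ in the same way for the test fleet. A verifier is sound if it accepts only states in $\K(\varphi)$. It is \emph{$\delta$-complete} if it accepts some certificate for every rational state with
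\begin{equation}\label{eq:complete}
\bigl(\mathbf{q},\mathbf{v}/(1-\delta)\bigr)\in\widehat\K(\varphi+\delta).
\end{equation}

\begin{theorem}[exact criterion]\label{thm:robots}
Under Assumption~\ref{as:robot}, consider the condition
\begin{equation}\label{eq:criterion}
\max_{u\in\Uh}\min_{d\in\Dh}p^{\top}\omega(u,d)\leq h_{\U_0}(p),\qquad\forall p\in\mathbb{R}^n.
\end{equation}
\begin{enumerate}
\item If (\ref{eq:criterion}) holds, there is a sound and $\delta$-complete verifier for every rational $\delta\in(0,1)$. Its certificate is one fleet trajectory that ends at rest after $O(\delta^{-1}\ln(2/\delta))$ steps. This bound is independent of $N$ and $\varphi$.
\item If (\ref{eq:criterion}) fails, there is $\delta>0$ for which no sound and $\delta$-complete verifier exists unless $\NP=\coNP$.
\end{enumerate}
In the first case, accepted states are kept safe by a sampled-data linear tracking feedback, provided that
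\begin{equation}\label{eq:reserve}
\U_0-G(u)d\subseteq\U,\qquad\forall u\in\U,\ d\in\D.
\end{equation}
\end{theorem}

Condition (\ref{eq:reserve}) holds for every additive disturbance $\omega=u+d$, by the definition of $\U_0$.

We first describe the certificate. Fix a step $\Delta$ and a constant $C_0$. A \emph{plan} is a finite sequence $(\bar{\mathbf{q}}_k,\bar{\mathbf{v}}_k,\bar{\mathbf{u}}_k)$ whose last velocity is zero, extended by repeating its last element. For all $k\geq0$ it satisfies $\varphi(\bar{\mathbf{q}}_k)\leq-\delta/2$, and for each robot
\begin{equation}\label{eq:plan}
\begin{aligned}
&\|\bar v_k\|\leq1-\delta/2,\qquad\bar u_k+(\delta r_0/4)\B\subseteq\U_0,\\
&\|\bar q_{k+1}-\bar q_k-\Delta\bar v_k\|\leq C_0\Delta^2,\\
&\|\bar v_{k+1}-\bar v_k-\Delta f(\bar q_k,\bar v_k,\bar u_k)\|\leq C_0\Delta^2.
\end{aligned}
\end{equation}

\begin{lemma}[linear tube]\label{lem:tube}
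Suppose that Assumption~\ref{as:robot} and (\ref{eq:reserve}) hold. Let $e_k=q(k\Delta)-\bar q_k$, $e'_k=v(k\Delta)-\bar v_k$ and $M_k=M(\bar q_k)$. There is $c_0>0$, depending only on the robot and $C_0$, such that for $\Delta\leq c_0\delta$ the sample-and-hold feedback
\begin{equation}\label{eq:feedback}
u_k=\bar u_k-M_k(e_k+e'_k)/\Delta
\end{equation}
is admissible and keeps the fleet safe forever from the initial state of any plan.
\end{lemma}

\begin{proof}
Work with one robot. Put $s_k=e_k+e'_k$, and let $W$ bound $\|M(q)^{-1}G(u)d\|$. Accelerations are bounded while $\|v\|\leq2$ and $u\in\U$. Under these conditions,
\[
e_{k+1}=e_k+\Delta e'_k+\zeta_k,\qquad\|\zeta_k\|\leq C_1\Delta^2,
\]
where $C_1$ depends only on the robot and $C_0$. Set $E=W+1+C_1$. We show by induction that
\[
\|e_k\|\leq E\Delta,\qquad\|s_k\|\leq(W+1)\Delta,\qquad u_k\in\U.
\]
At $k=0$ this follows from $\U_0\subseteq\omega(\U,0)=\U$.

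Assume it at step $k$. For small $\Delta$, the speed stays below $2$ during the step, and the state stays within $O(\Delta)$ of $(\bar q_k,\bar v_k)$. Let $w_k=G(u_k)\bar d_k$, where $\bar d_k\in\D$ is the mean disturbance over the step. The Lipschitz bounds and (\ref{eq:feedback}) give
\begin{align*}
e'_{k+1}&=e'_k+\Delta M_k^{-1}(u_k-\bar u_k+w_k)+O(\Delta^2)\\
&=-e_k+\Delta M_k^{-1}w_k+O(\Delta^2).
\end{align*}
Since $e'_k=O(\Delta)$, we obtain $s_{k+1}=\Delta M_k^{-1}w_k+O(\Delta^2)$. Its norm is at most $(W+1)\Delta$ for small $\Delta$. Next, $e_{k+1}=(1-\Delta)e_k+\Delta s_k+\zeta_k$ has norm at most $E\Delta$, by the choice of $E$. Finally, $M_{k+1}M_k^{-1}=I+O(\Delta)$ gives
\[
u_{k+1}=\bar u_{k+1}+O(\Delta)-w_k\in\U_0-w_k\subseteq\U
\]
for small $c_0$. This completes the induction.

The state is thus within $O(\Delta)$ of the current plan point at all times. For small $c_0$, the clearance and speed margins $\delta/2$ absorb this error.
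\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robots}]
\emph{Part 1, soundness.} The verifier checks that the certificate is a plan starting at the given state. If (\ref{eq:reserve}) holds, Lemma~\ref{lem:tube} gives soundness and the linear feedback. In general, apply the lemma to the disturbance-free robot with input set $\U_0$, for which (\ref{eq:reserve}) is trivial. This gives a safe torque signal with values in $\U_0$. A strategy realizes it by choosing the least-norm $u\in\U$ for which $\omega(u,d)$ equals the required torque.

\emph{Part 1, completeness.} Assume (\ref{eq:complete}), and fix a safe test strategy from the scaled state. We first extract a safe trajectory with net torques in $\U_0$ on any finite interval $[0,\sigma]$.

By (\ref{eq:criterion}) and the minimax theorem, for every $p$ there are $d(p)\in\Dh$ and $\omega_0(p)\in\U_0$ such that
\[
p^{\top}\bigl(\omega(u,d(p))-\omega_0(p)\bigr)\leq0,\qquad\forall u\in\Uh.
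\]
Take a time grid $t_k=k\alpha$. For each robot let $z(t)=\int_0^t(\omega-\omega_0)\,dt'$, and on $[t_k,t_{k+1})$ use $d=d(z(t_k))$ and $\omega_0=\omega_0(z(t_k))$. Since the strategy is nonanticipative, this recursively defines a play. The inequality above gives
\[
\|z(t_{k+1})\|_2^2\leq\|z(t_k)\|_2^2+O(\alpha^2).
\]
Hence $z\to0$ uniformly on $[0,\sigma]$ as $\alpha\to0$.

The plays are safe, so their speeds and accelerations are bounded. Along a subsequence, the states converge uniformly and $\omega_0$ converges weakly in $L^2$. Its limit has values in the closed convex set $\U_0$. The bounded signals $\omega$ have the same weak limit, because $z\to0$. Since (\ref{eq:robot}) is affine in the torque, the limit is a trajectory of the disturbance-free fleet with input set $\U_0$. It satisfies $\varphi\leq-\delta$ and $\|\mathbf{v}\|\leq1$.

Now apply (\ref{eq:slow}) to this disturbance-free fleet with
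\[
\tau=2\sup_q\|M(q)\|/r_0,\qquad T=\tau\operatorname{artanh}(1-\delta).
\]
Here $u_{\rm b}=g(q)-M(q)\tilde v/\tau$, so $u_{\rm b}+(r_0/2)\B\subseteq\U_0$. Also $1-s^2\geq\delta$. We obtain a trajectory from $(\mathbf{q},\mathbf{v})$ to rest, along which
\[
\varphi\leq-\delta,\qquad\|v\|\leq1-\delta,\qquad u+(\delta r_0/2)\B\subseteq\U_0.
\]

Extend this trajectory at rest. Sample its states, average its torques over each step, and round all data except the initial state to a grid of mesh $\Delta^2$. The defects in (\ref{eq:plan}) are $O(\Delta^2)$, with a constant that depends only on the robot. Choose $C_0$ so that they are at most $C_0\Delta^2/2$. For a sufficiently small rational $c_0$ and $\Delta=c_0\delta$, the result is a plan with $\lceil T/\Delta\rceil$ steps.

The verifier runs in polynomial time. The admissible grid torques form a fixed finite list, and the slack $C_0\Delta^2/2$ allows $f$ to be evaluated at fixed accuracy.

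\emph{Part 2.} If (\ref{eq:criterion}) fails, there are $p$ and $u^\circ\in\Uh$ with $p^{\top}\omega(u^\circ,d)>h_{\U_0}(p)$ for all $d\in\Dh$. Thus $\omega(u^\circ,\Dh)$ is disjoint from $\U_0$. Define the affine bijection $\Lambda(\omega)=\frac12f(0,0,\omega)$ and the compact convex sets
\[
\mathcal{Z}=\Lambda\bigl(\omega(u^\circ,\Dh)\bigr),\qquad\mathcal{Z}_d=\Lambda\bigl(\omega(\U,d)\bigr).
\]
The function $z\mapsto\max_{d\in\D}\mathrm{dist}(z,\mathcal{Z}_d)$ is $1$-Lipschitz and positive on $\mathcal{Z}$. It is therefore at least $6\beta$ there, for some rational $\beta>0$.

Choose rational points $z_1,\dots,z_\kappa$, with $\kappa\geq2$, that lie within $\beta$ of $\mathcal{Z}$ and whose $\beta$-balls cover $\mathcal{Z}$. For each $j$ there is $d_j\in\D$ with
\begin{equation}\label{eq:veto}
\mathrm{dist}(z_j,\mathcal{Z}_{d_j})\geq5\beta.
\end{equation}
A robot that starts at rest at the origin satisfies, uniformly over all admissible signals,
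\begin{equation}\label{eq:short}
q(t)=t^2\Lambda(\bar\omega_t)+O(t^3),\qquad v(t)=O(t).
\end{equation}
Here $\bar\omega_t=2t^{-2}\int_0^t(t-t')\,\omega(t')\,dt'$ is an average of its net torque.

Given a hypergraph $\mathcal{E}$ on $[N]$ from Lemma~\ref{lem:rainbow}, place robots $1,\dots,N$ at rest at the origin. Add a robot $0$, which serves as a clock. It starts at the origin with velocity $(\nu,0,\dots,0)$. We fix the rational $\nu\in(0,\frac14]$ so that $\|c(q,v)\|\leq r_0$ whenever $\|v\|\leq2\nu$. By Assumption~\ref{as:robot}, a test robot can hold any such velocity constant.

For a small rational $t_0$, set $\delta=\beta t_0^2$ and $\varphi=\min\{\varphi_1,\varphi_2\}$, where
\begin{align*}
\varphi_1(\mathbf{q})&=\delta-|q_1^0-\nu t_0|,\\
\varphi_2(\mathbf{q})&=\min_{I\in\mathcal{E}}\ \min_{j\in[\kappa]}\ \max_{i\in I}\|q^i-t_0^2z_j\|-4\delta.
\end{align*}
The obstacle is a thin wall across the first coordinate of the clock, with one opening for each pair $(I,j)$. No constant below depends on $\mathcal{E}$, so $t_0$ and $\delta$ are fixed once.

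Suppose that every $\kappa$-coloring has a monochromatic edge. In the test fleet with scaled initial velocities, let the clock keep its speed $\nu/(1-\delta)\leq2\nu$. Let the other robots apply $u^\circ$ until time $2t_0$ and then keep their velocities, which are $O(t_0)$. We have $\varphi_1\leq-\delta$ except at times $t=t_0+O(t_0^2)$. At any such time, (\ref{eq:short}) and $\Lambda(\bar\omega_t)\in\mathcal{Z}$ place each robot within $\delta+O(t_0^3)\leq3\delta$ of some $t_0^2z_j$. Coloring the robots by these indices gives a monochromatic edge, so $\varphi_2\leq-\delta$. Hence (\ref{eq:complete}) holds.

Suppose instead that $a$ is a rainbow coloring. In the true fleet, apply the constant disturbance $d_{a(i)}$ to robot $i$, and zero disturbance to the clock. Whatever the inputs, $q_1^0(t)=\nu t+O(t^2)$. The clock therefore reaches $\nu t_0$ at some time $t=t_0+O(t_0^2)$, when $\varphi_1=\delta>0$. By (\ref{eq:veto}) and (\ref{eq:short}), at this time
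\[
\|q^i-t_0^2z_{a(i)}\|\geq5\delta-O(t_0^3)>4\delta,\qquad\forall i\in[N].
\]
Every edge contains every color, so $\varphi_2>0$ as well. The initial state is not in $\K(\varphi)$.

As in Theorem~\ref{thm:lower}, a sound and $\delta$-complete verifier would put unsatisfiability in $\NP$.
\end{proof}

\section{Worked Examples}\label{sec:example}

\textbf{The choice of rollout}: Let $x_{k+1}=x_k+u_k+d_k$ with $|u_k|\leq1$ and $|d_k|\leq\varepsilon$, where $\varepsilon\in(0,\frac12]$ is rational. The output is the state, the test model is the true model, and $T\geq3$.

The last disturbance shows that $r\geq\varepsilon$ for every reference. The disturbance policy $d_k=-\varepsilon u_k$ produces references whose increments are at most $1-\varepsilon$ in magnitude. The admissible feedback $u_k=y_{k+1}-x_k$ tracks them with error $\varepsilon$. Hence $\rho^*=\varepsilon$, and this disturbance policy can serve as $\mu$.

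Start two agents at zero, and require them to advance together:
\[
\varphi=\max\Bigl\{\max_k\tfrac12|x_k^1-x_k^2|-2\varepsilon,\ (1-\varepsilon)T-\varepsilon-\min_ix_T^i\Bigr\}.
\]
The policy $u^i=1-(x^i-\min_jx^j)$ keeps their distance at most $2\varepsilon$ and advances the rear position by at least $1-\varepsilon$ per step. It attains the value $-\varepsilon$. This is optimal, since the disturbance can always create a distance of $2\varepsilon$.

The rollout against $\mu$ is $y_k^i=(1-\varepsilon)k$. It gives $V_{\rm tube}=0$, so Algorithm~\ref{alg} accepts. The disturbance-free rollout has $u^i\equiv1$. A linear correction around it is odd in the disturbance, so the input limit forces the correction to vanish. The worst-case value is then $(T-2)\varepsilon>0$. A linear tube around the disturbance-free rollout therefore rejects this optimal policy.

\textbf{Joint-wise uncertainty}: Let each joint have net torque $\omega_j=(1+d'_j)u_j+d_j$, where $|u_j|\leq m_j$, $|d_j|\leq\alpha_j$ and $|d'_j|\leq\beta_j<1$. The torque uncertainty of the pendulum in \cite{li} has this form. The set $\U_0$ is the box with half-widths $(1-\beta_j)m_j-\alpha_j$.

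With the test model equal to the true model, (\ref{eq:criterion}) holds with equality. Condition (\ref{eq:reserve}) holds as well, since $|\omega_j-u_j|\leq\beta_jm_j+\alpha_j$. Under Assumption~\ref{as:robot}, one trajectory and a linear feedback thus certify the maximal RIS up to arbitrarily small margins. The disturbances need not be small.

\textbf{Euclidean uncertainty}: Let $\omega=u+d$ and $\U=\Uh=[-1,1]^n$. Let $\D$ be the Euclidean ball of radius $\varepsilon>0$, let $\Dh=\lambda\D$ with $\lambda\geq1$, and suppose that Assumption~\ref{as:robot} holds. Then $\U_0=(1-\varepsilon)\U$, and (\ref{eq:criterion}) becomes
\[
\|p\|_1-\lambda\varepsilon\|p\|_2\leq(1-\varepsilon)\|p\|_1,\qquad\forall p.
\]
This holds exactly when $\lambda\geq\sqrt n$. Up to arbitrarily small margins, tubes certify every state that is safe against disturbances $\sqrt n$ times larger. Unless $\NP=\coNP$, no efficient verifier achieves a smaller factor.

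\section{Conclusion}

For fleets of decoupled nonlinear plants under joint trajectory constraints, a tube around one suitably generated rollout attains the best worst-case margin of any polynomial-time verifier, unless $\NP=\coNP$. For speed-limited, fully actuated robots that strictly compensate gravity, replacing the maximal RIS by the reach-avoid set of the rest states loses nothing up to closure. Under the same complexity assumption, one braking trajectory suffices whenever efficient certification with arbitrarily small margins is possible at all. We have not determined the optimal verifier for convex constraints, for general plants whose constraints act separately at each time, or for underactuated robots over an infinite horizon.

\end{document}
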